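# FALSE CONVERGENCE OF LAGRANGIAN RELAXATION AND STEEPEST ASCENT OVER NONPOLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang proved that two kinds of dual methods solve a feasible, strictly convex quadratic program without any constraint qualification. In his results, the constraints that are not dualized define a polyhedral set. We show that this hypothesis cannot be dropped. There is a least-squares problem over the positive semi-definite cone on which cyclic Lagrangian relaxation, from an open set of initial multipliers, converges to a feasible matrix that is not optimal. Every subproblem is strictly feasible and has a unique multiplier. We also determine how many dualized equations a failure requires. With at most two, both relaxation and steepest ascent with exact line search converge over every closed convex set, provided their steps exist. With three, each method fails on a suitable cone in $R^4$ from a suitable initial point, although an optimal multiplier exists. In particular, steepest descent with exact line search need not approach the minimum value of a convex function on $R^3$ that has a Lipschitz gradient and attains its minimum.

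AMS (MOS) Subject Classifications: 90C20, 90C22, 90C25

Key Words: Lagrangian relaxation, steepest ascent, exact line search, constraint qualification, semi-definite least squares.

## SIGNIFICANCE AND EXPLANATION

Dual methods are commonly stopped when the primal iterate has settled and is nearly feasible. For polyhedral problems, the convergence theory supports this practice. We show that over the cone of positive semi-definite matrices, the iterates of a standard method can settle at a feasible point that is the wrong answer. Our examples are specially constructed. They show which convergence theorems are impossible, and they are not meant to describe typical behavior.

## 1. INTRODUCTION

Let $X$ be a closed convex set in a Euclidean space and let $A$ be a linear map into $R^m$. Consider the program

$$\text{minimize } \tfrac12\|x-a\|^2\quad\text{subject to}\quad Ax=b\quad\text{and}\quad x\in X. \tag{1}$$

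Any strictly convex quadratic objective can be given this form by a change of variables. We assume throughout that (1) is feasible, and we denote its solution by $x^*$ and its value by $v^*$. The Lagrangian

$$L(x,y)=\tfrac12\|x-a\|^2+y^T(b-Ax)$$

is minimized over $X$ at the projection $x(y)$ of $a+A^Ty$ onto $X$. The dual function $d(y)=L(x(y),y)$ is concave. Its gradient $\nabla d(y)=b-Ax(y)$ is Lipschitz with constant $\|A\|^2$. If $X$ is a cone and $b=0$, then

$$d(y)=\tfrac12\|a\|^2-\tfrac12\|x(y)\|^2. \tag{2}$$

We study two methods for generating multipliers $y^k$.

- *Lagrangian relaxation* partitions the equations into blocks and maximizes $d$ over each block of multipliers in cyclic order. Each step solves a subproblem that retains $X$ and one block of equations.
- *Steepest ascent* takes $y^{k+1}$ to maximize $d$ on the half-line $\{y^k+t\nabla d(y^k):t\ge0\}$.

Pang (Ref. 1, Theorem 5.1) showed that relaxation gives $x(y^k)\to x^*$ whenever $X$ is polyhedral. He states this for inequalities and notes that it applies to equations as well. For a polyhedral cone or a polytope, his Theorem 6.1 draws the same conclusion from $\nabla d(y^k)\to0$, which covers steepest ascent. Neither result uses a constraint qualification.

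Later work leaves room for an extension to all closed convex sets. Tseng (Ref. 2) treats general strictly convex costs, but under a relative interior condition on the nonpolyhedral part of the domain. Dykstra's method, a dual block ascent in which $X$ forms a separate block, converges for arbitrary closed convex sets with a common point (Ref. 3). Steepest ascent with Armijo steps always drives $d$ to its supremum (Ref. 4). The question is of particular interest for semi-definite least squares, where the dual approach is standard (Ref. 5) and strict feasibility can fail (Ref. 6).

We prove that no such extension holds for the two methods above. Theorem 3.1 gives a failure of relaxation on the positive semi-definite cone. Theorems 4.1 and 5.1 give failures of both methods with three equations, and Theorem 2.1 shows that three is the least possible number.

Several earlier counterexamples are related to ours. Powell's cycling example for coordinate search (Ref. 7) is nonconvex. Bolte and Pauwels (Ref. 8) construct smooth convex coercive functions on which the iterates of block minimization and of exact steepest descent do not converge. There the values still tend to the minimum, and by Lemma 2.1 such behavior cannot produce a wrong primal limit. It is also known that a sequence along which the gradient of a convex function tends to zero need not be minimizing (Ref. 9). We know of no earlier example in which either method above generates such a sequence for a convex function with Lipschitz gradient.

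For a symmetric matrix $Z$, we write $Z_+$ for its projection onto the positive semi-definite cone. Matrix norms are Frobenius norms.

## 2. THE CASE OF TWO EQUATIONS

We first record some standard facts.

**Lemma 2.1.** We have $\sup d=v^*$ and $\frac12\|x(y)-x^*\|^2\le v^*-d(y)$ for all $y$. In the relaxation method, $\{x(y^k)\}$ is bounded and its accumulation points are feasible.

**Proof.** As a function of $b$, the value of (1) is proper and convex and has compact level sets. It therefore equals its biconjugate, which gives $\sup d=v^*$. By strong convexity,

$$L(x,y)\ge d(y)+\tfrac12\|x-x(y)\|^2\quad\text{for all }x\in X. \tag{3}$$

Taking $x=x^*$ gives the stated inequality. Boundedness follows because $d(y^k)$ is nondecreasing.

An exact step satisfies $(y^{k+1}-y^k)^T\nabla d(y^{k+1})=0$, so $L(x(y^{k+1}),y^k)=d(y^{k+1})$. By (3), $x(y^{k+1})-x(y^k)\to0$. Each equation is satisfied once in every sweep, so every accumulation point is feasible. ∎

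**Theorem 2.1.** Let $X$ be any closed convex set for which (1) is feasible. Let $\{y^k\}$ be generated from any initial point by either

(a) relaxation with two blocks, one of which is a single equation; or

(b) steepest ascent with $m\le2$.

Assume that the required maximizers exist. Then $x(y^k)\to x^*$, however they are chosen.

**Proof.** If some iterate maximizes $d$, the conclusion follows from Lemma 2.1. Assume that none does. In case (b), consecutive gradients are then nonzero and orthogonal. Hence $m=2$ and the search directions alternate between two orthogonal lines. A rotation reduces this to case (a).

In case (a), write $y=(\eta,\zeta)$ with $\eta$ scalar. Let $(\eta_k,\zeta_k)$ be the iterate after the $k$th maximization in $\zeta$. Denote its value by $d_k$ and its gradient by $(\gamma_k,0)$, where $\gamma_k\ne0$. The next step gains at least $\gamma_k^2/(2\|A\|^2)$, so $\gamma_k\to0$. By concavity,

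$$d(\eta,\zeta)\le d_k+\gamma_k(\eta-\eta_k)\quad\text{for all }(\eta,\zeta). \tag{4}$$

Let $l=l(k)$ be the first index for which $\gamma_l$ has the sign of $\gamma_k$. It takes at most two values. Since $d_k\ge d_l$, inequality (4) with index $l$ gives $\gamma_l(\eta_k-\eta_l)\ge0$. Thus $\gamma_k(\eta_k-\eta_l)\ge0$, and (4) yields

$$d(\eta,\zeta)\le d_k+\gamma_k(\eta-\eta_{l(k)}).$$

The last term tends to zero. Therefore $d_k\to\sup d$, and Lemma 2.1 applies. ∎

## 3. THE CASE OF THE POSITIVE SEMI-DEFINITE CONE

Let $E$ be the matrix of order 11 whose only nonzero entry is a 1 in the upper left corner.

**Theorem 3.1.** Let $X$ be the cone of positive semi-definite matrices of order 11. There is a program (1), with integer data and eight linearly independent equations, that has the following properties.

(A) Each equation, taken alone, is satisfied by a positive definite matrix.

(B) The solution is $x^*=E$.

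(C) For every $y^0$ in a nonempty open set, relaxation with one equation per block is uniquely defined, and $x(y^k)$ converges to a feasible matrix $sE$ with $s\ge3/2$.

We first describe the data. In the order in which they are updated, the multipliers are

$$y=(p_1,c_1,u_1,q_1,\;p_2,c_2,u_2,q_2).$$

Put $t_i=p_i-q_i$, $c=c_1+c_2$ and $r=p_1+p_2+q_1+q_2$, and let

$$T=\begin{pmatrix}1&u_1&u_2\\u_1&-t_1&-c\\u_2&-c&-t_2\end{pmatrix},\qquad S(z)=\begin{pmatrix}0&1\\1&-z\end{pmatrix}.$$

The rows of $T$ are numbered $0,1,2$. Take $b=0$, and define $a$ and $A$ by the identity

$$a+A^Ty=\operatorname{diag}\big(T,\ S(c),\ S(r),\ c_1-2c_2,\ c_2-2c_1,\ p_1-32p_2,\ p_2-32p_1\big). \tag{5}$$

Thus the equations are $\langle A_l,x\rangle=0$, where $A_l$ is the coefficient of $y_l$ in (5).

By (2), relaxation is cyclic coordinate minimization of

$$\begin{aligned}\varphi(y)={}&\tfrac12\|T_+\|^2+\delta(c)+\delta(r)+\tfrac12(c_1-2c_2)_+^2+\tfrac12(c_2-2c_1)_+^2\\&+\tfrac12(p_1-32p_2)_+^2+\tfrac12(p_2-32p_1)_+^2,\end{aligned}$$

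where $\delta(z)=\frac18(\sqrt{z^2+4}-z)^2$. The function $\delta$ is strictly convex, $\delta'<0$, and $z^3\delta'(z)\to-1$ as $z\to\infty$. The gradient of $\frac12\|T_+\|^2$ with respect to $T$ is $T_+$.

Each $A_l$ is indefinite. This proves (A). It also shows that $\varphi$ tends to infinity in both directions on every coordinate line, so all steps exist. The steps in $p_i$, $c_i$ and $q_i$ are unique because $\delta$ is strictly convex.

The idea of the construction is as follows. When $t_i$ is large, the largest eigenvalue of $T$ is at least about $1+u_i^2/t_i$. While the multipliers with index 1 are updated, the ratio $u_2^2/t_2$ keeps this eigenvalue high. The small terms $\delta$ then drive $u_1^2/t_1$ to almost the same value, at a larger scale, and the two indices exchange roles. This resembles the familiar jamming of coordinate search at a kink of a maximum. Here the kink is smoothed, but the losses caused by the smoothing are summable.

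The next lemma describes half of a sweep. All constants implied by $O(\cdot)$ are absolute.

**Lemma 3.1.** Let $n$ be sufficiently large, and suppose that

$$\varphi(y)\le3,\qquad p_2\ge\max\{n^5,q_1\},\qquad |u_1|\le n, \tag{6}$$

$$1\le c_2/n\le4,\qquad 1\le t_2/c_2\le4,\qquad \tfrac14\le u_2^2/t_2\le4. \tag{7}$$

Then the successive updates $p_1',c_1',u_1',q_1'$ are unique, $p_1'>32p_2$, and $u_1'$ has the sign of $u_2$. Moreover, with $t_1'=p_1'-q_1'$, each of the relations

$$\frac{c_1'}{2n}\approx\frac{c_2}{n},\qquad \frac{t_1'}{c_1'}\approx\frac92\,\frac{c_2}{t_2},\qquad \frac{(u_1')^2}{t_1'}\approx\frac{u_2^2}{t_2} \tag{8}$$

holds up to a factor $1+O(1/n)$.

**Proof.** In each step, $W$ denotes $T_+$ at the end of that step. Since $\varphi$ does not increase, the positive part of every block in (5) has norm at most $\sqrt6$.

*The step in $p_1$.* Stationarity gives

$$-W_{11}+\delta'(r)+(p_1'-32p_2)_+-32(p_2-32p_1')_+=0.$$

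Since $W_{11}\ge0$ and $\delta'<0$, we have $p_1'>32p_2$. Until $q_1$ is updated, therefore, $t_1=p_1'-q_1\ge n^5$.

*The step in $c_1$.* Let $c=c_1'+c_2$ from now on. The bounds $c_1'-2c_2\le\sqrt6$ and $c_2-2c_1'\le\sqrt6$ give $n\le c\le13n$. The $(1,2)$ entry of the identity $TW=W^2$ reads

$$u_1W_{02}-t_1W_{12}-cW_{22}=(W^2)_{12}.$$

Hence $W_{12}=O(n^{-4})$. On the other hand, $-\delta'(c)$ is at least a positive constant times $n^{-3}$. Thus $-2W_{12}+\delta'(c)<0$ for large $n$. The stationarity condition

$$-2W_{12}+\delta'(c)+(c_1'-2c_2)_+-2(c_2-2c_1')_+=0$$

now forces $c_1'>2c_2$. Consequently,

$$c_1'=2c_2+O(1),\qquad c=3c_2+O(1). \tag{9}$$

*The step in $u_1$.* Let $\lambda$ be the larger eigenvalue of the principal submatrix of $T$ on rows 0 and 2. Then

$$(\lambda-1)(\lambda+t_2)=u_2^2,\qquad 1\le\lambda\le5. \tag{10}$$

Put $\theta=u_2/(\lambda+t_2)$ and $\xi=(1,0,\theta)$. Note that $\theta^2=O(1/n)$.

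For every $u_1$, the Rayleigh quotient of $T$ at $\xi$ is $\lambda$. Hence $\|T_+\|\ge\lambda$. Equality requires $\xi$ to be an eigenvector, which happens exactly when $u_1=c\theta$. For that value, the restriction of $T$ to $\xi^\perp$, in the orthonormal basis $(0,1,0)$, $(-\theta,0,1)/\sqrt{1+\theta^2}$, is

$$H=-\begin{pmatrix}t_1&\kappa\\\kappa&\tau\end{pmatrix},\qquad \kappa=c\sqrt{1+\theta^2},\quad \tau=t_2+\lambda-1.$$

Since $t_1\ge n^5$, $\tau\ge n$ and $\kappa=O(n)$, the matrix $H$ is negative definite, and equality does hold. The variable $u_1$ occurs only in $T$, so the unique minimizer is $u_1'=c\theta$.

*The step in $q_1$.* In $T$, this step changes only $t_1$. Thus $\xi$ remains an eigenvector and $H$ keeps its form. Stationarity gives $W_{11}=-\delta'(r)>0$. Since $\xi_1=0$, the matrix $H$ must now have a positive eigenvalue $\nu$, and $\nu\le\sqrt6$. The characteristic equation is $(t_1'+\nu)(\tau+\nu)=\kappa^2$. By (7) and (9),

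$$t_1'=\frac{9c_2^2}{t_2}\big(1+O(1/n)\big),\qquad (u_1')^2=c^2\theta^2=\frac{9c_2^2u_2^2}{t_2^2}\big(1+O(1/n)\big).$$

Together with (9), these give (8). ∎

**Proof of Theorem 3.1.** If $A^Ty=0$, the scalar blocks give $c_i=p_i=0$, and the first block then gives $q_i=u_i=0$. So the equations are independent.

Number the rows of (5) from 1 to 11, and let $x$ be feasible. The sum of the equations belonging to $p_1$ and $p_2$ is a combination, with negative coefficients, of the diagonal entries in rows $2,3,7,10,11$. These rows of $x$ therefore vanish. The sum of the equations belonging to $c_1$ and $c_2$ then makes rows $5,8,9$ vanish. Conversely, every positive semi-definite matrix supported on rows and columns $1,4,6$ is feasible. The corresponding submatrix of $a$ is $\operatorname{diag}(1,0,0)$. This proves (B).

For a large number $N$, consider the point

$$p_1=p_2=2N^5,\quad c_1=c_2=2N,\quad u_1=1,\quad u_2=2\sqrt N,\quad q_1=N^5,\quad q_2=2N^5-4N.$$

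Here the lower right $2\times2$ block of $T$ is $-K$ with $K$ positive definite. So $T$ has just one positive eigenvalue, and it is at most $1+u^TK^{-1}u$, where $u=(u_1,u_2)$. This bound tends to 2 as $N\to\infty$. The other terms of $\varphi$ tend to zero. Thus (6) holds strictly with $n=N$, and the three ratios in (7) are $2,2,1$. Choose an open neighborhood in the positive orthant on which (6) holds and the ratios are within one percent of these values.

Let $y^0$ lie in this neighborhood. The function $\varphi$ is unchanged when the indices 1 and 2 are exchanged. We claim that after $h$ half-sweeps, (6) and (7) hold with $n=2^hN$, the indices being exchanged when $h$ is odd.

Condition (6) passes from one half-sweep to the next because

$$p_1'>32p_2\ge(2n)^5,\qquad p_1'>p_2>q_2,\qquad |u_2|\le8\sqrt n\le2n.$$

The relative errors in (8) sum to $O(\sum_h2^{-h}/N)=O(1/N)$. For large $N$, the first and third ratios therefore stay within two percent of 2 and 1. The second stays within two percent of 2 and $9/4$ alternately. This preserves (7) and proves the claim by induction. In particular, all steps are unique.

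By (10), $\|T_+\|\ge\lambda\ge3/2$ at the start of every half-sweep. Hence $\|x(y^k)\|=\sqrt{2\varphi(y^k)}$ decreases to a limit $s\ge3/2$. By Lemma 2.1, the iterates are bounded and every accumulation point is feasible. Such a point is block diagonal, and its two blocks of order 2 vanish because $c,r\to\infty$. It is therefore a nonnegative multiple of $E$ with norm $s$. This proves (C). ∎

**Remark.** Replacing $a$ by $a+A^Ty^0$ changes the objective only by a constant on the feasible set. The failure therefore also occurs, for suitable data, from the customary initial multiplier zero. The same applies to Theorems 4.1 and 5.1.

**Remark.** All multipliers stay positive, here and in the next section. The same iterates are thus generated for the inequalities $Ax\ge0$ with $y\ge0$, which is the form used in Theorem 5.1 of Ref. 1. Their limit is again feasible and not optimal.

## 4. ON RELAXATION WITH THREE EQUATIONS

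In this section and the next, $x=(x_0,\bar x)\in R\times R^3$ and $a=(1,0)$. We consider

$$\text{minimize }\tfrac12\|x-a\|^2\quad\text{subject to}\quad\bar x=0\quad\text{and}\quad x\in X, \tag{11}$$

where $X$ is a closed convex cone containing $a$. The solution is $a$, and $y=0$ is an optimal multiplier.

**Theorem 4.1.** There are such a cone $X$ and an initial multiplier for which relaxation on (11), with one equation per block, is uniquely defined and gives $x(y^k)\to2a$.

We prescribe the iterates and then fit the problem to them. This approach is used for convex functions in Refs. 8 and 10. The following version produces a cone and also makes the steps unique.

**Lemma 4.1.** Let $\{y^k\}$ and $\{g^k\}$ be sequences in $R^3$, and put $F_k=\langle g^k,y^k\rangle$. Suppose that

(i) $\|g^k\|<1$ and $1\le F_k\le2$ for all $k$, while $g^k\to0$, $F_k\to1$ and $\|y^k\|\to\infty$;

(ii) $F_j-\langle g^k,y^j\rangle>3\|g^j\|\,\|g^j-g^k\|$ whenever $j\ne k$;

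(iii) $\limsup_{j\to\infty}\langle g^k,y^j\rangle/\|y^j\|<0$ for every $k$.

Then there is a closed convex cone $X$ containing $a$ such that, for (11), $x(y^k)\to2a$, each $\nabla d(y^k)$ is a negative multiple of $g^k$, and $d$ is strictly concave near each $y^k$.

**Proof.** Define

$$s_k=\frac{1+F_k}{1+\|g^k\|^2}\in(1,3],\qquad x^k=s_k(1,g^k),\qquad n^k=(1,y^k)-x^k,$$

and let $X=\{x:\langle n^j,x\rangle\le0\text{ for all }j\}$. The choice of $s_j$ gives $\langle n^j,(1,g^j)\rangle=0$. For $j\ne k$, condition (ii) then gives

$$\langle n^j,(1,g^k)\rangle=\langle y^j-s_jg^j,\ g^k-g^j\rangle<0. \tag{12}$$

Thus $x^k\in X$, and $a=\lim(1,g^k)\in X$. The vector $n^k$ lies in the polar of $X$ and is orthogonal to $x^k$. Hence $x(y^k)=x^k\to2a$ and $\nabla d(y^k)=-s_kg^k$.

Fix $k$. Since $n^j=(0,y^j)+O(1)$, conditions (12) and (iii) imply

$$\sup_{j\ne k}\ \langle n^j,x^k\rangle/\|n^j\|<0.$$

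So $X$ coincides near $x^k$ with the half-space $\langle n^k,x\rangle\le0$. The point $(1,y^k)$ lies outside this half-space. For $y$ near $y^k$, therefore, $x(y)=\Pi(1,y)$, where $\Pi$ is the orthogonal projector onto $(n^k)^\perp$. The first coordinate of $n^k$ is $1-s_k\ne0$, so $\Pi$ is injective on $\{0\}\times R^3$. By (2), $d$ is strictly concave near $y^k$. ∎

Under this lemma, $y^k$ is the unique maximizer of $d$ on every line through $y^k$ that is orthogonal to $g^k$. Both of our applications use the function

$$\pi(i)=2\cdot2^i-4^i=1-(1-2^i)^2.$$

It equals 1 at $i=0$ and is at most $3/4$ at all other integers.

**Proof of Theorem 4.1.** Let $e_k$ denote the coordinate vectors of $R^3$, with indices read modulo 3. Put $z_k=4^k-2^k$ and $\epsilon_k=2^{1-k}$. For $k\ge k_0$, where $k_0$ is a large multiple of 3, define

$$y^k=z_ke_k+z_{k-1}e_{k-1}+z_{k-2}e_{k-2},$$

$$\gamma^k=2\epsilon_k\big[(1-\epsilon_k)e_{k-1}-(4-2\epsilon_k)e_{k-2}\big],\qquad g^k=(1+3^{-k})\gamma^k.$$

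The identities $z_i-4z_{i-1}=2^i$ and $2(z_i-2z_{i-1})=4^i$ give

$$\langle\gamma^k,y^j\rangle=\langle\gamma^k,y^{j-1}\rangle=\pi(j-k)\quad\text{if }j\equiv k\pmod3.$$

In the remaining case $j\equiv k+1$, we have

$$\langle\gamma^k,y^j\rangle=2\epsilon_k\big[(1-\epsilon_k)z_{j-2}-(4-2\epsilon_k)z_j\big]\le-2\epsilon_kz_j.$$

Thus $F_k=1+3^{-k}$, and conditions (i) and (iii) hold.

For $j=k-1$, the left side of (ii) is $2\cdot3^{-k}$ and the right side is $O(4^{-k})$. For all other $j\ne k$, the left side is at least $1/8$ and the right side is $O(4^{-k_0})$. So Lemma 4.1 applies.

Finally, $y^k-y^{k-1}$ is parallel to $e_k$, and $g^k$ is orthogonal to $e_k$. Hence $\{y^k\}$ is the unique relaxation sequence starting at $y^{k_0}$. ∎

## 5. ON STEEPEST ASCENT

We begin with a simple observation. Among closed convex cones, Theorem 6.1 of Ref. 1 holds only for the polyhedral ones.

**Proposition 5.1.** For every nonpolyhedral closed convex cone $X$, there are a feasible program (1) and a sequence $\{y^k\}$ such that $\nabla d(y^k)\to0$ and $x(y^k)\to2x^*\ne x^*$.

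**Proof.** Let $K$ be the intersection of $X$ with the orthogonal complement of its lineality space. This cone is pointed and nonpolyhedral. Exposed points are dense in the extreme points of a compact convex set (Ref. 11, Theorem 18.6), so $K$ has infinitely many exposed rays.

Choose unit generators $x^k$ of such rays with $x^k\to\hat x$, $x^k\ne\hat x$ and $\langle x^k,\hat x\rangle>1/2$. There are vectors $n^k$ in the polar of $X$ with $\langle n^k,x^k\rangle=0>\langle n^k,\hat x\rangle$. Scale them so that $\langle x^k+n^k,\hat x\rangle=1/2$.

Take $a=\hat x/2$, $b=0$, and any $A$ whose kernel is spanned by $\hat x$. Then $x^*=a$, and $x^k+n^k=a+A^Ty^k$ for some $y^k$. Thus $x(y^k)=x^k\to2a$ and $\nabla d(y^k)=-Ax^k\to0$. ∎

The sequence in this proposition is not generated by any particular method. The main result of this section is that steepest ascent can generate one.

**Theorem 5.1.** There are a closed convex cone $X\subset R^4$ containing $a$ and an initial multiplier for which steepest ascent on (11) is uniquely defined and gives $\nabla d(y^k)\to0$ and $x(y^k)\to2a$.

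Long and short steps will alternate. The long steps zigzag across a widening, nearly flat side of a level set. The short steps point into the level set, but they are stopped almost at once. The following lemma supplies the corners of the zigzag.

**Lemma 5.1.** Let

$$Y_k=\Big((-1)^k(4^k-25\cdot2^k),\ \sqrt{5/3}\,(4^k-33\cdot2^k),\ \sqrt{60}\cdot2^k\Big),\qquad \mu_k=\frac{Y_k-Y_{k+1}}{20\cdot8^k}.$$

For all sufficiently large $j$ and $k$, with $i=j-k$, the following hold.

(a) $\langle\mu_k,Y_j\rangle\le\pi(i)$, with equality when $i$ is even.

(b) There is a vector $\gamma_k$, independent of $j$, such that $\langle\gamma_k,Y_j\rangle=1$ for $|i|\le1$, and

$$\langle\gamma_k,Y_j\rangle\le3\cdot2^i-\tfrac78\,4^i\le\tfrac34\quad\text{for }|i|\ge2.$$

Moreover, $2^k\gamma_k$ has a nonzero limit.

**Proof.** For even $i$,

$$\begin{aligned}\langle Y_k-Y_{k+1},Y_j\rangle={}&(5\cdot4^k-75\cdot2^k)(4^j-25\cdot2^j)\\&-(5\cdot4^k-55\cdot2^k)(4^j-33\cdot2^j)-60\cdot2^{k+j}\\={}&40\cdot4^k2^j-20\cdot2^k4^j=20\cdot8^k\,\pi(i).\end{aligned}$$

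For odd $i$, the first product, which is positive for $j,k\ge5$, enters with the opposite sign. This proves (a).

For (b), write

$$\gamma_k=\Big((-1)^k\alpha4^{-k},\ \sqrt{3/5}\,\beta4^{-k},\ (\rho2^{-k}+33\beta4^{-k})/\sqrt{60}\Big).$$

Then

$$\langle\gamma_k,Y_j\rangle=\alpha(-4)^i(1-25\cdot2^{-j})+\beta4^i+\rho2^i.$$

Set this equal to 1 for $i=-1,0,1$. As $k\to\infty$, the resulting linear system tends to a nonsingular one with solution $(\alpha,\beta,\rho)=(-\frac14,-\frac54,\frac52)$. For large $k$ it is therefore solvable, with $\beta+|\alpha|\le-\frac78$ and $\rho\le3$. Since $0<1-25\cdot2^{-j}<1$ for $j\ge5$, the first inequality follows. Its right side is at most $3/4$ for $i\le-2$ and is negative for $i\ge2$. Finally, $2^k\gamma_k\to(0,0,5/(2\sqrt{60}))$. ∎

**Proof of Theorem 5.1.** For $k\ge k_0$, with $k_0$ large, put

$$V_k=\sum_{j\ge k}3^{-j}\frac{\gamma_j}{\|\gamma_j\|^2},\qquad P_k=Y_k+V_k,\qquad Q_k=Y_k+V_{k+1}.$$

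The series converges, and $V_k=O((2/3)^k)$. The iterates will be $P_{k_0},Q_{k_0},P_{k_0+1},Q_{k_0+1},\dots$. Their differences are

$$Q_k-P_k=-3^{-k}\gamma_k/\|\gamma_k\|^2,\qquad P_{k+1}-Q_k=-20\cdot8^k\mu_k. \tag{13}$$

By Lemma 5.1(b),

$$\langle\gamma_k,\mu_k\rangle=\langle\mu_k,\gamma_{k+1}\rangle=0. \tag{14}$$

Assign the numbers $F(P_k)=1+3^{-k}$ and $F(Q_k)=1+\frac23\,3^{-k}$, and the vectors

$$g(P_k)=\frac{F(P_k)}{\langle\gamma_k,P_k\rangle}\,\gamma_k,\qquad g(Q_k)=\frac{F(Q_k)}{\langle\mu_k,Q_k\rangle}\,\mu_k.$$

Both scalar factors tend to 1, and both vectors are $O(2^{-k})$. Conditions (i) and (iii) of Lemma 4.1 follow from Lemma 5.1. It remains to check (ii).

Consider first the values of $\langle g(P_k),\cdot\rangle$ at nearby iterates. The value at $P_k$ is $1+3^{-k}$. By (13) and (14), it does not change from $Q_{k-1}$ to $P_k$, or from $Q_k$ to $P_{k+1}$. Since $2^k\gamma_k$ has a nonzero limit,

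$$\langle g(P_k),P_j-Q_j\rangle=3^{-j}2^{j-k}(1+o(1))\quad\text{for }|j-k|\le1.$$

We obtain the following table, whose last row is correct up to $o(1)$ as $k\to\infty$.

| $z$ | $P_{k-1}$ | $Q_{k-1}$ | $Q_k$ | $P_{k+1}$ | $Q_{k+1}$ |
|---|---|---|---|---|---|
| $3^k(F(z)-1)$ | $3$ | $2$ | $2/3$ | $1/3$ | $2/9$ |
| $3^k(\langle g(P_k),z\rangle-1)$ | $5/2$ | $1$ | $0$ | $0$ | $-2/3$ |

Also, (13) and (14) give

$$F(P_k)-\langle g(Q_k),P_k\rangle=F(P_k)-F(Q_k)=3^{-k}/3.$$

In these six cases, the left side of (ii) is at least $3^{-k}/4$ for large $k$, while the right side is $O(4^{-k})$.

For every other pair of distinct iterates, Lemma 5.1 bounds the corresponding product $\langle\gamma_k,Y_j\rangle$ or $\langle\mu_k,Y_j\rangle$ by $3/4$. After the shifts $V_j$ and the scalar factors are included, the product is at most $7/8$ if $k_0$ is large. The left side of (ii) is then at least $1/8$, and the right side is $O(4^{-k_0})$. Thus (ii) holds.

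Let $X$ be the cone given by Lemma 4.1. By (13), each step is a positive multiple of $\nabla d$ at its initial point. By (14), it is orthogonal to $\nabla d$ at its end point. Local strict concavity makes that end point the unique maximizer on the line. The lemma also gives $x(y^k)\to2a$, and hence $\nabla d(y^k)\to0$. ∎

These results have a consequence for unconstrained minimization.

**Corollary 5.1.** There is a convex function $f$ on $R^3$, with 1-Lipschitz gradient and $\min f=f(0)=0$, such that steepest descent with exact line search is uniquely defined from some initial point and satisfies $f(y^k)\to3/2$. The same statement holds for exact cyclic coordinate minimization.

**Proof.** Take $f=-d$ in Theorems 5.1 and 4.1 respectively. By (2), $f(y^k)\to\frac12\|2a\|^2-\frac12\|a\|^2=3/2$. ∎

Consequently, neither method satisfies a bound

$$f(y^k)-f(y^*)\le\epsilon_k\|y^0-y^*\|^2,\qquad \epsilon_k\to0,$$

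over the convex functions on $R^3$ with 1-Lipschitz gradient and a minimizer $y^*$. Gradient descent with unit step does satisfy such a bound.

Theorems 4.1 and 5.1 each exhibit one trajectory, on a cone defined by countably many inequalities. Unlike Theorem 3.1, they do not assert failure from an open set of initial points. We leave open whether steepest ascent can fail from such a set, and whether it can fail on the positive semi-definite cone.
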